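# Whitney Meets Johnson–Lindenstrauss: Small-Scale Persistent Homology of the k-Distance on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M$ be a closed $r$-dimensional submanifold of Euclidean space, with reach $\tau$ and volume at most that of an $r$-ball of radius $e^L\tau$, where $L\ge1$. Known bounds use on the order of $rL/\varepsilon^2$ random coordinates to preserve the persistent homology of data on $M$ up to a factor $1+O(\varepsilon)$. We show that $2r+L/\varepsilon^2$ coordinates suffice for the distance to a measure, provided that the density is positive and slowly varying, the mass parameter is small, and the filtration is cut off at a fixed scale. This scale is a constant fraction of the reach once the target dimension is at least $12rL$. The same holds for the $k$-distance of $n$ independent samples with up to $\varepsilon k$ outliers, when $k\ge C\log n/(r\varepsilon^2)$. In this setting, it answers a question of Arya, Boissonnat and Dutta.

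Neither term can be avoided by any linear map. Dimension $2r$ is necessary on a torus, and order $L/\varepsilon^2$ is necessary in the worst case when $L\ge C$ and $L/\varepsilon^2\le e^{crL}$. For Gaussian kernel density estimates with vanishing bandwidth, the corresponding dimension for linear embeddings is of order $r^2L/\varepsilon^2$, in the analogous range.

**Keywords and phrases** Distance to measure, Persistent Homology, Dimension Reduction, Whitney embedding, Random determinants, Gaussian Kernel

## 1 Introduction

Persistent homology describes a data set through the sublevel sets of a function built from it. The distance to the nearest data point is easily spoiled by outliers, so it is often replaced by the *distance to a measure* of Chazal, Cohen-Steiner and Mérigot [8], called the *$k$-distance* for a finite set, or by the *kernel distance* of Phillips, Wang and Zheng [21]. For a small mass parameter, the $k$-distance is a density estimator [6]. For data on a manifold, the small-scale part of its persistence diagram then records the clusters and holes of the density, as used in persistence-based clustering [10], together with the births of all homology classes of the manifold.

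Random projection is the standard way to reduce the ambient dimension. Sheehy [23] and Lotz [18] showed that a Johnson–Lindenstrauss map preserves the Čech filtration. Arya, Boissonnat and Dutta [2] took up the $k$-distance, and together with Lotz [3] they proved that any linear map preserving pairwise distances also preserves its persistent homology. On an $r$-manifold, the distance-preservation theorems [5, 11, 13] then give a target dimension of order $rL/\varepsilon^2$, up to logarithms. No argument through pairwise distances can go below order $r/\varepsilon^2$, because a Gaussian projection to $\mathbb R^d$ already distorts a single tangent space by about $\sqrt{r/d}$. Yet by Whitney's theorem [26], $2r+1$ random coordinates embed the manifold.

Arya, Boissonnat and Dutta [2, Theorem 1] observed that a sum of squared distances spread evenly over $r$ directions has Gaussian tails with exponent $rd\varepsilon^2$, where a single distance has exponent $d\varepsilon^2$. They asked [2, Section 6] whether this gain can lower the target dimension on a manifold.

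**Our contribution:** We show that it can, for the small-scale part of the diagram, and we determine by how much. The intrinsic dimension and the accuracy contribute additively: $2r+L/\varepsilon^2$ coordinates suffice. The map is the usual Gaussian projection, and the $k$-distance is recomputed from the projected points alone. For example, let $L$ be bounded and $d=3r$. As $r$ grows, the extreme singular values on a tangent space have ratio tending to $2+\sqrt3$ [4], while the error in the small-scale diagram is $O(r^{-1/2})$.

The inequality of [2] cannot be applied directly, since the nearest neighbours change under such a projection. A small ball in the target pulls back to an ellipsoid, and the $k$-distance depends on the volume of this ellipsoid. Our main estimate therefore controls the *Jacobian* of the projection over the whole manifold, in every dimension $d>2r$. Near $2r$, some singular values may be exponentially small.

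Our conclusion is narrower than that of [3], which covers every finite subset of $M$ and every scale. We need a slowly varying density, and we do not control the diagram at scales comparable to the reach. Section 5 shows that the second restriction is unavoidable for Gaussian projections.

The closest precedent for the Jacobian estimate is due to Magen and Zouzias [19]. They used the concentration of Gaussian determinants to preserve the normalized volumes of the $r$-simplices on $n$ points, in dimension $O(r/\varepsilon+\log n/\varepsilon^2)$. We also adapt a symmetrization of Schechtman [22], and our lower bound follows the strategy of Larsen and Nelson [17]. We consider only linear maps. Nonlinear maps fitted to $M$ can preserve lengths in a dimension independent of $\varepsilon$ [24].

Section 2 collects the background. Section 3 deduces the topological results from the Jacobian estimate, which is proved in Section 4. Section 5 gives the lower bounds, Section 6 treats Gaussian kernels, and Section 7 lists open questions.

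### 1.1 Results

Throughout, $M\subset\mathbb R^D$ is a smooth compact submanifold without boundary, not necessarily connected, of dimension $r\ge1$ and reach at least $\tau$. We write $\omega_r$ for the volume of the unit $r$-ball, and $L\ge1$ is any number such that
$$\operatorname{vol}(M)\le\omega_r(e^L\tau)^r. \tag{1}$$
The letters $C,c$ denote positive absolute constants, which may change from line to line. The notation $A=e^{\pm\varepsilon}B$ means $e^{-\varepsilon}B\le A\le e^\varepsilon B$.

Let $G$ be a $d\times D$ matrix of independent standard Gaussians, with $d>2r$. Our projection is
$$f=G/a,\qquad a=\big(d(d-1)\cdots(d-r+1)\big)^{1/(2r)}\in[\sqrt{d/2},\sqrt d\,].$$
For a linear map $F$, the Jacobian $J_F(p)$ is the product of the $r$ singular values of $F$ restricted to the tangent space $T_p$. We begin with the concentration bound.

► **Theorem 1.** *If $d>2r$, then with probability at least $1-\frac12e^{-rL}$,*
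$$\max_{p\in M}\Big|\frac1r\log J_f(p)\Big|\le C\Big(\sqrt{\frac Ld}+\frac{L}{d-2r}\Big).$$

Let $\mu$ be a probability measure on $M$ with a positive measurable density $\rho$, and let $m\in(0,1)$. A flat ball of density $\rho(p)$ has mass $m$ when its radius is
$$\ell(p)=\big(m/(\omega_r\rho(p))\big)^{1/r}.$$

► **Definition 2.** The pair $(\mu,m)$ is *$(\varepsilon,\theta)$-admissible* if $\ell\le\theta\varepsilon^2\tau$ on $M$, and $\ell(q)=e^{\pm\varepsilon}\ell(p)$ whenever $\|p-q\|\le\ell(p)/\theta$.

Every continuous positive density is admissible for all sufficiently small $m$. Our main theorem compares the distance to the measure $\mu$ with the distance to its image $f_*\mu$. These functions, and interleaving below a given level, are defined in Section 2.

► **Theorem 3.** *Let $0<\varepsilon<c$ and $d\ge2r+L/\varepsilon^2$. With probability at least $1-e^{-rL}$, there is $\theta>0$, depending only on $M$ and $f$, such that for every $(\varepsilon,\theta)$-admissible pair $(\mu,m)$:*

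*(i) $d_{f_*\mu,m}(f(p))=e^{\pm C\varepsilon}d_{\mu,m}(p)$ for all $p\in M$;*

*(ii) the sublevel filtrations of $d_{\mu,m}$ in $\mathbb R^D$ and of $d_{f_*\mu,m}$ in $\mathbb R^d$ are $e^{C\varepsilon}$-interleaved below $\theta\tau$.*

*If also $d\ge12r$, one can take $\theta=e^{-C(1+rL/d)}$.*

The result carries over to finite samples with outliers.

► **Theorem 4.** *Fix $f$ and $\theta$ as provided by Theorem 3. Suppose that $(\mu,k/n)$ is $(\varepsilon,\theta)$-admissible and $k\ge C\log n/(r\varepsilon^2)$. Let $P$ consist of $n$ independent samples from $\mu$. With probability at least $1-1/n$, for every set $Q$ obtained by adding at most $\varepsilon k$ arbitrary points of $\mathbb R^D$ to $P$, conclusions (i) and (ii) hold for $d_{Q,k}$ and $d_{f(Q),k}$.*

For the lower bounds, let $\mu$ be uniform on $M$. The *distortion* of a linear map $F$ is the infimum of those $\gamma\ge1$ for which $d_{\mu,m}$ and $d_{F_*\mu,m}$ are $\gamma$-interleaved, below some fixed positive level, for all sufficiently small $m$. The map may be chosen with full knowledge of $M$.

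► **Theorem 5.** *(a) Let $L\ge C$ and $\max(r,L)\le d\le e^{crL}$. There is an $r$-manifold satisfying (1) on which every linear map to $\mathbb R^d$ has distortion at least $\exp(c\sqrt{L/d})$.*

*(b) There is an $r$-torus satisfying (1) with $L=\log(\pi\sqrt r)$ on which every linear map to $\mathbb R^{2r-1}$ has infinite distortion.*

Finally, consider the Gaussian kernel density estimate
$$\mathrm{kde}_{\mu,\sigma}(x)=(2\pi\sigma^2)^{-r/2}\int e^{-\|x-q\|^2/2\sigma^2}\,d\mu(q).$$
Let $\Delta_\sigma(F)$ be the bottleneck distance, maximized over all degrees, between the superlevel diagrams of $\mathrm{kde}_{\mu,\sigma}$ and $\mathrm{kde}_{F_*\mu,\sigma}$ at positive levels.

► **Theorem 6.** *(a) Let $0<\varepsilon<1$ and $d\ge Cr^2L/\varepsilon^2$. With probability at least $1-e^{-rL}$, every continuous positive density $\rho$ satisfies $\lim_{\sigma\to0}\Delta_\sigma(f)\le\varepsilon\max\rho$.*

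*(b) For the manifold of Theorem 5(a) with constant density $\rho$, every linear map $F$ embedding it in $\mathbb R^d$ satisfies $\lim_{\sigma\to0}\Delta_\sigma(F)\ge c\min(1,r\sqrt{L/d})\,\rho$.*

## 2 Background

### 2.1 Distance to Measure

For a probability measure $\mu$, let $\delta_{\mu,u}(x)=\inf\{t:\mu(\bar B(x,t))>u\}$. The distance to $\mu$ with mass parameter $m$ is given by
$$d_{\mu,m}^2(x)=\frac1m\int_0^m\delta^2_{\mu,u}(x)\,du=\min_{\nu}\int\|x-q\|^2\,d\nu(q), \tag{2}$$
where the minimum is over probability measures $\nu\le\mu/m$. It is 1-Lipschitz [8]. For the uniform measure on $n$ points $P$, counted with multiplicity, and $m=k/n$, it is the $k$-distance $d_{P,k}$: the root mean square of the distances to the $k$ nearest points.

### 2.2 Manifolds

We rescale so that $\tau=1$, and use two standard consequences of the reach bound [14, 20, 1].

First, the nearest-point projection to $M$ is defined and continuous at distance less than 1 from $M$, and $\operatorname{dist}(q-p,T_p)\le\|q-p\|^2/2$ for $p,q\in M$.

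Second, there is an absolute $c_0\in(0,1/4)$ such that every $p\in M$ has a chart
$$\psi_p(x)=p+x+\xi_p(x),\qquad x\in T_p,\quad\|x\|\le c_0,\quad\xi_p(x)\perp T_p,$$
whose image contains $M\cap\bar B(p,c_0)$, with $\xi_p(0)=0$, $D\xi_p(0)=0$ and $\|D^2\xi_p\|\le2$.

It follows that the orthogonal projections $\Pi_p$ onto $T_p$ satisfy $\|\Pi_p-\Pi_q\|\le C\|p-q\|$. By (1) and a packing argument, the covering numbers of $M$ satisfy
$$\mathcal N(M,\eta)\le(Ce^L/\eta)^r,\qquad 0<\eta\le1. \tag{3}$$

### 2.3 Random Projections

We need three facts about Gaussian processes; see [25]. For a pseudometric space $S$, put $I(S)=\int_0^\infty\sqrt{\log\mathcal N(S,\eta)}\,d\eta$.

**(G1)** A $K$-Lipschitz function of independent standard Gaussians differs from its mean by more than $Kt$ with probability at most $2e^{-t^2/2}$.

**(G2)** (Dudley) Suppose a separable process on $S$ satisfies $\mathbb P[|X_u-X_v|>Kt\operatorname{dist}(u,v)]\le2e^{-t^2/2}$ for all $u,v,t$. Then $\sup|X_u-X_v|\le CK(I(S)+t\operatorname{diam}S)$ with probability at least $1-2e^{-t^2}$.

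**(G3)** If $S\subset\bar B(0,R)$, then $\sup_{v\in S}\|Gv\|\le R(\sqrt d+t)+CI(S)$ with probability at least $1-2e^{-t^2/2}$. This combines Chevet's inequality with (G1) and (G2).

### 2.4 Persistent Homology

Homology is taken over any field. A function $g$ has sublevel sets $\{g<t\}$, $t>0$, and hence a persistence module in each degree. Two functions are *$\gamma$-interleaved below $t_0$* if, after their modules are replaced by zero at levels above $t_0$, these modules are multiplicatively $\gamma$-interleaved in every degree.

Such interleavings compose, with their factors multiplied, and they remain valid when $t_0$ is lowered. Two functions on the same space that agree up to a factor $\gamma$ are $\gamma$-interleaved. By the stability theorem [9], a $\gamma$-interleaving below $t_0$ puts the two barcodes, cut off at $t_0$, within bottleneck distance $\log\gamma$ on the logarithmic scale.

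## 3 Application to Persistent Homology

Besides the Jacobian, we need only crude control of the projection. It affects the range of scales, but not the interleaving factor.

► **Definition 7.** For $\kappa\ge1$, a linear map $F$ is *$\kappa$-regular* if, for all $p,q\in M$ and all $x$ in the domain of $\psi_p$,
$$\kappa^{-1}\|p-q\|\le\|F(p-q)\|\le\kappa\|p-q\|,\qquad\|F\xi_p(x)\|\le\kappa\|x\|^{5/3}.$$

The identity is 1-regular, and every linear map that embeds $M$ is $\kappa$-regular for some $\kappa$. The first condition passes to tangent vectors, so $\kappa^{-1}\le J_F^{1/r}\le\kappa$. The exponent $5/3$ allows the following bound, which is independent of $D$ and is proved in Section 4.2.

► **Lemma 8.** *If $d>2r$, then $f$ almost surely embeds $M$. If $d\ge12r$, then with probability at least $1-\frac12e^{-rL}$ it is $\kappa$-regular with $\kappa=e^{C(1+rL/d)}$.*

In the rest of this section, $F$ is $\kappa$-regular, $0<\varepsilon<c$, and $\theta=c\kappa^{-7}$, with sufficiently small constants. We first compute the distance to the measure at points of the manifold.

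► **Lemma 9.** *Let $(\mu,m)$ be $(\varepsilon,\theta)$-admissible, and put $\ell_F=J_F^{1/r}\ell$. Then $4^rm<1$, and for $p\in M$ and $0<u\le4^rm$,*
$$\delta_{F_*\mu,u}(Fp)=e^{\pm4\varepsilon}(u/m)^{1/r}\ell_F(p),\qquad d_{F_*\mu,m}(Fp)=e^{\pm4\varepsilon}\sqrt{\tfrac r{r+2}}\;\ell_F(p).$$

**Proof.** Let $t\le8\kappa\ell(p)$. Every $q\in M$ with $\|F(q-p)\|\le t$ has the form $\psi_p(x)$ with
$$\|x\|\le8\kappa^2\ell(p)\le\kappa^{-5}\varepsilon^2.$$
The same bound on $\|x\|$ holds for every $x\in T_p$ with $\|Fx\|\le t$. For $x$ in this range, the density is $e^{\pm r\varepsilon}\rho(p)$, the volume element of the chart lies in $[1,e^{r\varepsilon}]$, and
$$\|F\xi_p(x)\|\le\kappa^2\|x\|^{2/3}\|Fx\|\le\varepsilon\|Fx\|.$$
In the chart, the preimage of $\bar B(Fp,t)$ therefore lies between the two ellipsoids $\{\|Fx\|\le t/(1\pm\varepsilon)\}$. The ellipsoid $\{\|Fx\|\le t\}$ has volume $\omega_rt^r/J_F(p)$, so
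$$F_*\mu(\bar B(Fp,t))=e^{\pm4r\varepsilon}\,m\,(t/\ell_F(p))^r. \tag{4}$$
At $t=8\kappa\ell(p)$ this exceeds $4^rm$. Inverting (4) gives the first formula, and integrating as in (2) gives the second. ◀

The next lemma reduces the filtration of the ambient space to a filtration of $M$.

► **Lemma 10.** *There is $t_0=c\kappa^{-11/2}$ with the following property. Let $\nu$ be any probability measure on $M$. Put $g=d_{F_*\nu,m}$ and $\varphi=g\circ F|_M$, and suppose that $\varphi\le\varepsilon^2t_0$.*

*(i) If $Fp$ is a point of $F(M)$ nearest to $y$, at distance $h$, then $g(y)=e^{\pm\varepsilon}\sqrt{h^2+\varphi(p)^2}$.*

*(ii) The functions $g$ and $\varphi$ are $e^{3\varepsilon}$-interleaved below $t_0$.*

**Proof.** For $p,q\in M$ and $v=F(q-p)$, we have $\operatorname{dist}(v,FT_p)\le K\|v\|^{5/3}$ with $K=C\kappa^3$. This follows from regularity if $\|p-q\|\le c_0$, and from $\|v\|\ge c_0/\kappa$ otherwise. Define $t_0$ by $(2K)^3t_0^2=1/(8\kappa^2)$. If $Fp$ is nearest to $y$, then $y-Fp\perp FT_p$, and hence
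$$\Big|\|y-Fq\|^2-h^2-\|v\|^2\Big|\le2Kh\|v\|^{5/3}\le\tfrac12t_0^{-2/3}h\|v\|^{5/3}. \tag{5}$$

(i) Average (5) over a measure competing in (2), and let $w\ge\varphi(p)$ be the root mean square of $\|v\|$. By Jensen's inequality, the mean of $\|y-Fq\|^2$ differs from $h^2+w^2$ by at most $E=\frac12t_0^{-2/3}hw^{5/3}$.

The measure that is optimal at $Fp$ has $w=\varphi(p)\le\varepsilon^2t_0$, so $E\le\varepsilon hw$. This proves the upper bound.

If $h\le\varepsilon^{3/2}t_0$, then $E\le\frac\varepsilon2h^{1/3}w^{5/3}\le\frac\varepsilon2(h^2+w^2)$ for every competitor, which proves the lower bound. If $h>\varepsilon^{3/2}t_0$, then $\varphi(p)^2\le\varepsilon h^2$, and the lower bound follows from $g(y)\ge h$.

(ii) Let $h(y)=\operatorname{dist}(y,F(M))$, and let $N(y)$ be the set of $p\in M$ with $Fp$ nearest to $y$. For $p,q\in N(y)$, (5) gives $\|v\|\le(2Kh)^3$. Thus $N(y)$ has diameter at most $h^3/(8\kappa t_0^2)$.

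By compactness, each $y$ with $0<h(y)<t_0$ has a neighbourhood on which one fixed point of $N(y)$ is within $h(y')^3/(4\kappa t_0^2)$ of every point of $N(y')$. Average these fixed points in $\mathbb R^D$ with a partition of unity, which keeps the bound. Then project to $M$, which at most doubles it. We obtain a continuous map $\pi$ into $M$ such that
$$\|F\pi(y)-Fp\|\le h(y)^3/t_0^2\qquad\text{for all }p\in N(y).$$
It extends continuously to $\{h<t_0\}$ by $\pi(Fp)=p$.

We claim that $g\le e^{3\varepsilon}g(y)$ on the segment $[y,F\pi(y)]$. Fix $p\in N(y)$.

- Suppose $h\le\sqrt\varepsilon\,t_0$. Every point of $[y,Fp]$ has $Fp$ as a nearest point, so (i) gives $g\le e^{2\varepsilon}g(y)$ there. The segment $[y,F\pi(y)]$ stays within $\varepsilon h\le\varepsilon g(y)$ of $[y,Fp]$, and $g$ is 1-Lipschitz.
- Suppose $h>\sqrt\varepsilon\,t_0$. The segment lies in $\bar B(Fp,h)$, where $g\le h+\varphi(p)\le(1+\varepsilon)g(y)$.

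This proves the claim. For $t\le t_0$ we now have maps
$$F:\{\varphi<t\}\to\{g<t\},\qquad\pi:\{g<t\}\to\{\varphi<e^{3\varepsilon}t\}.$$
They commute with inclusions, and $\pi F$ is the identity. The segments give a homotopy from $F\pi$ to the inclusion inside $\{g<e^{3\varepsilon}t\}$. ◀

### 3.1 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By Theorem 1 and Lemma 8, with the stated probability $f$ is $\kappa$-regular and $J_f^{1/r}=e^{\pm C\varepsilon}$ on $M$. Take $\theta=c\kappa^{-7}$. Lemma 9, applied to $f$ and to the identity, gives (i).

Both functions in (i) are at most $2\kappa\theta\varepsilon^2\le\varepsilon^2t_0$. By Lemma 10(ii), each is $e^{3\varepsilon}$-interleaved below $t_0\ge\theta$ with the corresponding function on the ambient space. Composing these interleavings with (i) gives (ii). ◀

**Proof of Theorem 4.** Put $m=k/n$, and let $F$ be $f$ or the identity. It suffices to prove that
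$$d_{F(Q),k}=e^{\pm C\varepsilon}d_{F_*\mu,m}\quad\text{everywhere.} \tag{6}$$

Fix $p\in M$. The ordered distances from $Fp$ to $F(P)$ are distributed as $\delta_{F_*\mu,U_i}(Fp)$, where $U_1\le\dots\le U_n$ are uniform order statistics. For a binomial variable $X$ with mean $nu$ we have $\mathbb Ee^{tX}\le\exp(nu(e^t-1))$. Markov's inequality with $t=\pm r\varepsilon$ shows that, for each $i\le k$,
$$e^{-r\varepsilon}(i/k-\varepsilon)\le U_i/m\le e^{r\varepsilon}(i/k+\varepsilon),$$
except with probability $2e^{-r\varepsilon^2k}$.

Since $n\ge1/m>4^r$, the hypothesis on $k$ gives $1/k\le\varepsilon$. The function $u\mapsto\max(u,0)^{2/r}$ is monotone and at most 4 for $u\le2$. So, for every integer $k'\in[(1-\varepsilon)k,k]$,
$$\frac1{k'}\sum_{i\le k'}\max(i/k\pm\varepsilon,0)^{2/r}=\frac r{r+2}+O(\varepsilon).$$
By Lemma 9, except with probability $2ke^{-r\varepsilon^2k}$, all these $k'$ satisfy
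$$d_{F(P),k'}(Fp)=e^{\pm C\varepsilon}d_{F_*\mu,m}(Fp). \tag{7}$$

Now let $\eta=\varepsilon/\kappa^2$, and take a maximal disjoint family of balls $\bar B(p,\eta\ell(p))$ with centres in $M$. By (4), each has mass at least $m(\eta/2)^r$. Also $\operatorname{vol}(M)\ge\omega_rc_0^r$ and $\ell\le\theta\varepsilon^2$ give
$$1/m\ge(c_0/(\theta\varepsilon^2))^r\ge(2/\eta)^r.$$
So there are at most $m^{-2}\le n^2$ balls. With probability at least $1-1/n$, (7) holds at all their centres, for both choices of $F$.

By maximality and admissibility, each $q\in M$ is within $3\eta\ell(p)$ of a centre $p$, and then $\|F(q-p)\|\le3\varepsilon\ell_F(p)$. The Lipschitz property extends (7) to all of $M$. Lemma 10(i), applied to $\mu$ and to the empirical measure, extends it to the whole ambient space. Finally, for $k'=k-|Q\setminus P|$,
$$\sqrt{1-\varepsilon}\;d_{F(P),k'}\le d_{F(Q),k}\le d_{F(P),k}.$$
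This proves (6). ◀

**Which densities are admissible?** The second condition of Definition 2 lets the density vary locally by a factor $e^{r\varepsilon}$. In particular, it holds for every measurable density with $\sup\rho/\inf\rho\le e^{r\varepsilon}$, however rough. The random event in Theorem 3 depends only on $M$, so the density may be chosen after the projection.

## 4 Tail Bounds for the Jacobian

For a $d\times r$ matrix $A$ with singular values $s_1\ge\dots\ge s_r$, and for $\lambda>0$, define
$$Y_\lambda(A)=\sum_i\log\max(s_i,\lambda),\qquad Z_\lambda(A)=\sum_i\log\max(1,\lambda/s_i).$$
Let $A_p=fU_p$, where $U_p$ is an orthonormal frame of $T_p$. Then
$$\log J_f(p)=Y_\lambda(A_p)-Z_\lambda(A_p),$$
and neither term depends on the frame. The first term is Lipschitz and can be handled by chaining. The second collects the small singular values. We need its moments up to order $b=d-r$, because a union bound over $M$ will use up $r$ of this exponent.

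► **Lemma 11.** *There is an absolute $\lambda\in(0,1)$ such that $\mathbb E\exp(bZ_{3\lambda}(A_p))\le2$ whenever $d>2r$.*

**Proof.** Write $A=A_p$, and let $S_j$ be the product of its $j$ smallest singular values, with $S_0=1$. Then $e^{Z_{3\lambda}(A)}=\max_{0\le j\le r}(3\lambda)^j/S_j$.

Let $W=(A^\top A)^{-1}$, and let the columns of $V_0$ be its top $j$ orthonormal eigenvectors. Discarding the other eigenvalues of $W$ shows that every $r\times j$ matrix $V$ satisfies
$$\det(V^\top WV)\ge S_j^{-2}\det(V^\top V_0)^2.$$
The orthonormal $r\times j$ frames have a $\frac12$-net in operator norm with at most $5^{jr}$ elements. An element $V$ within $\frac12$ of $V_0$ has $|\det(V^\top V_0)|\ge2^{-j}$.

For a fixed frame $V$, rotation invariance lets us assume that it consists of the last $j$ coordinate vectors. By Jacobi's identity, $\det(V^\top WV)^{-1/2}$ is then the product of the last $j$ Gram–Schmidt lengths of the columns of $A$. These are independent, with laws $\chi_{b+1}/a,\dots,\chi_{b+j}/a$. Since $a^2\le2b$, for $i\ge1$ we have
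$$\mathbb E(a/\chi_{b+i})^b\le\mathbb E(a/\chi_{b+1})^b=\frac{a^b\,2^{-b/2}\sqrt\pi}{\Gamma((b+1)/2)}\le C^b.$$
As $r\le b$, summing over the net gives $\mathbb ES_j^{-b}\le5^{jr}(2C)^{jb}\le(10C)^{jb}$. Therefore
$$\mathbb Ee^{bZ_{3\lambda}(A)}\le\sum_{j\ge0}(30C\lambda)^{jb}\le2$$
for small enough $\lambda$. ◀

We fix this value of $\lambda$.

► **Lemma 12.** *With probability at least $1-\frac14e^{-rL}$, every $q\in M$ satisfies $Z_\lambda(A_q)\le CrL/(d-2r)$.*

**Proof.** Let $z>0$ and $t=c_1e^{-z}$, where $c_1\le c_0$ is a small absolute constant. For $p\in M$, put
$$\Omega_p=\sup_{\|x\|\le t}\|f\,D\xi_p(x)\|,\qquad K_p=\max(1,\Omega_pe^z/\lambda).$$
Since $\xi_p$ takes values in $T_p^\perp$, the variable $K_p$ is independent of $A_p$.

The set $\{D\xi_p(x)u:\|x\|\le t,\ \|u\|\le1\}$ has radius at most $2t$. For $\eta\le1$ it has an $\eta t$-net of size $(C/\eta)^{2r}$. By (G3), $(\mathbb E\Omega_p^b)^{1/b}\le Ct$. So $\mathbb EK_p^b\le2$ if $c_1$ is small.

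Suppose that $q=\psi_p(x)$ with $\|x\|\le t$, and that $Z_\lambda(A_q)\ge z$. Put $z'=z-\log K_p$, so that $\Omega_p\le\lambda e^{-z'}$. The map $D\psi_p(x)$ sends $T_p$ onto $T_q$ and has norm at most 2. Hence, for every $i$,
$$s_i(A_p)\le s_i(f\,D\psi_p(x))+\Omega_p\le2s_i(A_q)+\lambda e^{-z'}.$$
If $s_r(A_q)\ge\lambda e^{-z'}$, then $s_i(A_p)\le3s_i(A_q)$ for every $i$, and $Z_{3\lambda}(A_p)\ge Z_\lambda(A_q)\ge z'$. Otherwise $s_r(A_p)\le3\lambda e^{-z'}$, and again $Z_{3\lambda}(A_p)\ge z'$.

The existence of such a point $q$ thus forces $K_pe^{Z_{3\lambda}(A_p)}\ge e^z$. By independence and Lemma 11, this has probability at most $4e^{-bz}$. We take a union bound over a $t$-net of $M$, using (3):
$$\mathbb P\Big[\max_qZ_\lambda(A_q)\ge z\Big]\le4(Ce^{L+z})^re^{-(d-r)z}=4(Ce^L)^re^{-(d-2r)z}.$$
Now take $z=CrL/(d-2r)$. ◀

### 4.1 Proof of Theorem 1

By Lemma 12, it remains to bound $Y_p=Y_\lambda(A_p)$. By Mirsky's inequality for singular values, $Y_\lambda$ is $(\sqrt r/\lambda)$-Lipschitz in the Frobenius norm.

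**The mean.** By Gram–Schmidt, $J_f(p)^2$ is a product of independent variables $\chi_j^2/j$, for $d-r<j\le d$. We have $-2/j\le\mathbb E\log(\chi^2_j/j)\le0$. Lemma 11 and Jensen's inequality give $0\le\mathbb EZ_\lambda(A_p)\le1/b$. Hence $|\mathbb EY_p|\le Cr/d$.

**The increments.** We use a matrix version of Schechtman's symmetrization [22]. Choose orthonormal frames $U$ of $T_p$ and $U'$ of $T_q$ made of principal vectors, so that $U^\top U'$ is diagonal and nonnegative. Put $U_\pm=(U\pm U')/2$. Then $U_+^\top U_-=0$, so $fU_+$ and $fU_-$ are independent. If $\vartheta$ is the largest principal angle, then
$$\|U_-\|=\sin(\vartheta/2)\le\sin\vartheta=\|\Pi_p-\Pi_q\|.$$
Conditionally on $fU_+$, the difference
$$Y_p-Y_q=Y_\lambda(fU_++fU_-)-Y_\lambda(fU_+-fU_-)$$
is an odd function of $fU_-$, so its mean is zero. As a function of the underlying standard Gaussians, it has Lipschitz constant at most $C\sqrt{r/d}\,\|\Pi_p-\Pi_q\|$. By (G1), the hypothesis of (G2) holds with $K=C\sqrt{r/d}$ and the pseudometric $\|\Pi_p-\Pi_q\|$.

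**Chaining.** In this pseudometric $M$ has diameter at most 1, and (3) gives $I(M)\le C\sqrt{rL}$. Apply (G2), and apply (G1) at one base point, both with $t=C\sqrt{rL}$. With probability at least $1-\frac14e^{-rL}$,
$$\max_p|Y_p|\le C\sqrt{r/d}\,\sqrt{rL}+Cr/d\le Cr\sqrt{L/d}.$$
Adding the bound of Lemma 12 and dividing by $r$ proves the theorem. ◀

### 4.2 Proof of Lemma 8

Let $\Sigma$ be the set of unit secants and unit tangent vectors of $M$. It is a union of smooth images of manifolds of dimension at most $2r$. For $d>2r$ the kernel of $G$ almost surely misses it, so $f$ embeds $M$. This is Whitney's argument.

A secant of length at least $\eta$ has direction within $C\eta$ of a secant of an $(\eta^2/4)$-net of $M$. A shorter secant has direction within $\eta$ of a unit tangent vector. So (3) gives $\mathcal N(\Sigma,\eta)\le(Ce^L/\eta)^{4r}$. The set
$$S=\{\alpha u-v:u,v\in\Sigma,\ 0\le\alpha\le2\}$$
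then has $\mathcal N(S,\eta)\le(Ce^L/\eta)^{9r}$.

For each $j\ge0$, apply (G3) to $S\cap\bar B(0,3\cdot2^{-j})$ with $t=C\sqrt{rL+j}$. Except with total probability $\frac14e^{-rL}$, on each of these sets we get $\|fw\|\le C2^{-j}\sqrt{1+r(L+j)/d}$. Consequently
$$\|fw\|\le\Lambda\|w\|^{2/3}\quad\text{for all }w\in S,\qquad\text{where }\Lambda=C\sqrt{1+rL/d}. \tag{8}$$
The set $S$ contains $\Sigma$. It also contains $\xi_p(x)/\|x\|$, whose norm is at most $\|x\|$. So (8) gives both upper bounds in Definition 7.

For the lower bound, let $0<\beta<1$ and take a $(\beta/\Lambda)^{3/2}$-net of $\Sigma$. If $\|fu\|\ge2\beta$ on the net, then $\|fu\|\ge\beta$ on $\Sigma$, by (8). A fixed unit vector has $\|fu\|<2\beta$ with probability at most $(C\beta)^d$. For $d\ge12r$, the failure probability is therefore at most
$$(Ce^L)^{4r}(\Lambda/\beta)^{6r}(C\beta)^d\le e^{C(d+rL)}\beta^{d/2}.$$
This is at most $\frac14e^{-rL}$ for a suitable $\beta=e^{-C(1+rL/d)}$. ◀

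## 5 Lower Bounds

We first show that control of the Jacobian is necessary.

► **Lemma 13.** *Let $M$ be orientable, and let $F$ be a linear map with distortion less than $\gamma$. Then $J_F\ge\gamma^{-r}$ on $M$, and $F(M)$ has as many components as $M$. If $F$ is injective on $M$, then also $J_F\le\gamma^r$.*

**Proof.** Let $m\to0$. The density is constant, so $\ell$ is constant too; put $b_m=\sqrt{r/(r+2)}\,\ell$. By Lemmas 9 and 10, $d_{\mu,m}\ge(1-o(1))b_m$ everywhere. Moreover, below a fixed level, $d_{\mu,m}$ is $(1+o(1))$-interleaved with the constant function $b_m$ on $M$. Write $g=d_{F_*\mu,m}$.

Fatou's lemma in the chart at $p$ gives
$$\liminf_{t\to0}t^{-r}F_*\mu(\bar B(Fp,t))\ge\rho\,\omega_r/J_F(p),$$
where the right side is infinite if $J_F(p)=0$. Thus $g(Fp)\le(J_F(p)^{1/r}+o(1))b_m$. The class of $Fp$ in $H_0$ stays nonzero at all later levels. The interleaving therefore forces $\min d_{\mu,m}\le\gamma g(Fp)$, and so $J_F(p)\ge\gamma^{-r}$.

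Next fix a small $t>0$. For small $m$, the open $t$-neighbourhood of $F(M)$ lies between $\{g<t\}$ and $\{g<2t\}$. So the rank of the induced map on $H_0$ is at most the number of components of $F(M)$. By the interleaving, this rank is at least the number of components of $M$.

Finally, suppose that $F$ is injective on $M$. As $J_F>0$, it is an embedding, and hence regular. By Lemmas 9 and 10, $g$ is $(1+o(1))$-interleaved with $b_mJ_F^{1/r}$ below a fixed level. Composing the interleavings shows that, for any $\gamma'>\gamma$, the identity of $H_r(M)$ factors through $H_r(U)$, where $U=\{J_F^{1/r}<\gamma'\}$. The dimension of $H_r(U)$ is the number of components of $M$ contained in the open set $U$. Hence $U=M$. ◀

**Proof of Theorem 5.** (a) Put $D=16d$ and $\alpha=\frac18\sqrt{L/d}\le\frac18$. Let $H$ be a standard Gaussian $D\times r$ matrix, and write $|H|=\det(H^\top H)^{1/2}$. The Jacobian of a linear map $F:\mathbb R^D\to\mathbb R^d$ on the column space of $H$ is $J_F(H)=|FH|/|H|$.

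Fix $F$, and let $\beta$ be a median of $J_F(H)$. Let $\Pi$ be the projection onto a $d$-dimensional space containing the rows of $F$, and put $H'=H+(e^\alpha-1)\Pi H$. Then
$$|FH'|=e^{r\alpha}|FH|,\qquad|H'|^2\le|H|^2\exp\big((e^{2\alpha}-1)\operatorname{tr}(\Pi\,\Pi_H)\big),$$
where $\Pi_H$ projects onto the column space of $H$. The trace has mean $r/16$, so it is at most $r/4$ with probability at least $3/4$. As $e^{2\alpha}-1\le4\alpha$, we obtain
$$\mathbb P[J_F(H')\ge e^{r\alpha/2}\beta]\ge1/4.$$

The relative entropy of the law of $H'$ with respect to that of $H$ is
$$\mathrm{KL}=\tfrac{rd}2(e^{2\alpha}-1-2\alpha)\le2rd\alpha^2=rL/32.$$
Every event $E$ satisfies $\mathbb P[H'\in E]\log(1/\mathbb P[H\in E])\le\mathrm{KL}+\log2$. Therefore
$$\mathbb P[J_F(H)\ge e^{r\alpha/2}\beta]\ge\eta:=e^{-rL/8}/16,\qquad\mathbb P[J_F(H)\le\beta]\ge1/2.$$

We now treat all maps $F$ at once. Each set $\{H:J_F(H)\ge u\}$ or $\{H:J_F(H)\le u\}$ is given by one polynomial inequality of degree at most $2r$ in the $dD+1$ parameters $(F,u)$. This family has VC dimension $O(dD\log(2r))\le Cd^3$ [15]. By the $\varepsilon$-net theorem [16], there are $N\le Cd^3\eta^{-2}$ matrices such that every member of the family with probability at least $\eta$ contains one of them.

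For each of their $N$ column spaces, take a round unit $r$-sphere having that space as a tangent space. Translate the spheres far apart, and let $M$ be their union. It has reach 1 and volume at most $N4^r\omega_r$. Our assumptions on $L$ and $d$ give $N4^r\le e^{rL}$, so (1) holds. By construction, every linear $F$ satisfies
$$\max_MJ_F\ge e^{r\alpha/2}\min_MJ_F. \tag{9}$$

Suppose that $F$ has distortion less than $\gamma$. By Lemma 13, $J_F>0$ and the spheres have disjoint images. Every direction in the affine hull of a sphere is tangent to it somewhere, so $F$ is injective on each sphere, and thus on $M$. Lemma 13 and (9) now give $\gamma^{2r}\ge e^{r\alpha/2}$, that is, $\gamma\ge e^{\alpha/4}$.

(b) Let $M=(S^1)^r\subset(\mathbb R^2)^r$. It has reach 1 and volume $(2\pi)^r$. Since $\omega_r\ge(2/\sqrt r)^r$, (1) holds with $L=\log(\pi\sqrt r)$. Every vector of $\mathbb R^{2r}$ is tangent to $M$ at some point. A linear map to $\mathbb R^{2r-1}$ has a nonzero kernel, so its Jacobian vanishes somewhere on $M$. By Lemma 13, its distortion is infinite. ◀

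**The cut-off is necessary.** Let $M$ be the unit sphere in $\mathbb R^{r+1}$, with the uniform measure, and let $m\to0$. The death time of the fundamental class tends to 1. After projection, it tends to the smallest semi-axis of the ellipsoid $f(M)$. As $r\to\infty$ with $r/d\to\zeta\in(0,1/2)$, that semi-axis converges to $1-\sqrt\zeta+O(\zeta)$ [4]. So the Gaussian projection needs order $r/\varepsilon^2$ coordinates to preserve this one death time.

## 6 Kernel Distance

The squared kernel distance to $\mu$ is a constant minus a positive multiple of $\mathrm{kde}_{\mu,\sigma}$. Its sublevel sets are therefore the superlevel sets of the density estimate [21], and we index them by the value of that estimate. This differs from the kernel power distance, whose filtrations are preserved by random Fourier features [7, 12].

**Proof of Theorem 6.** Let $F$ embed $M$. Then $F(M)$ is a compact smooth manifold, so it has positive reach, and $F_*\mu$ has density $\rho'=\rho/J_F$ on it. Let $h(y)$ be the distance to $F(M)$, and let $\pi(y)$ be the nearest point when $h(y)$ is small.

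If $h(y)\le\sqrt\sigma$, the reach inequality of Section 2.2, applied to $F(M)$, gives
$$\|y-q\|^2=h(y)^2+(1+o(1))\|\pi(y)-q\|^2$$
uniformly in $q\in F(M)$ as $\sigma\to0$. Integrating in a chart, we obtain uniformly
$$\mathrm{kde}_{F_*\mu,\sigma}(y)=\rho'(\pi(y))\,e^{-h(y)^2/2\sigma^2}+o(1).$$
If $h(y)>\sqrt\sigma$, the estimate is uniformly $o(1)$.

So the estimate is uniformly close to the function $\max(\rho'(\pi(y))e^{-h(y)^2/2\sigma^2}-\sigma,0)$, extended by zero. The superlevel set of this function at a level $t>0$ deformation retracts along normal segments onto $\{\rho'>t+\sigma\}$. By stability [9], the diagram of $\mathrm{kde}_{F_*\mu,\sigma}$ converges to that of $\rho/J_F$ on $M$. Hence $\lim\Delta_\sigma(F)$ exists and equals the bottleneck distance between the diagrams of $\rho$ and $\rho/J_F$.

(a) Theorem 1 gives $|\log J_f|\le\varepsilon/2$ on $M$, and $f$ almost surely embeds $M$. Thus $|\rho-\rho/J_f|\le\varepsilon\max\rho$, and stability gives the claim.

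(b) Write the limit as $\beta\rho$. We may assume $\beta<1/2$. The diagram of the constant $\rho$ has one bar from $\rho$ to $0$ for each sphere, in degrees $0$ and $r$.

The highest bar of $\rho/J_F$ in degree 0 starts at its maximum, so $1/J_F\le1+\beta$. In degree $r$ there is exactly one bar for each sphere, starting at the minimum of $\rho/J_F$ on that sphere. All of these bars must be matched, so $1/J_F\ge1-\beta$. By (9), $(1+\beta)/(1-\beta)\ge e^{r\alpha/2}$, and hence $\beta\ge\tanh(r\alpha/4)$. ◀

The gap between the two filtrations comes from their units. The $k$-distance is a length and responds to $J_f^{1/r}$, while the kernel estimate is a density and responds to $J_f$. The cost of accuracy $\varepsilon$ is accordingly $L/\varepsilon^2$ for the first and $r^2L/\varepsilon^2$ for the second. The bound $rL/\varepsilon^2$ for pairwise distances lies between them.

## 7 Future Work

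Several questions remain open.

**Small $k$.** Theorem 4 needs $k\ge C\log n/(r\varepsilon^2)$. For bounded $k$, individual simplices can be distorted by about $\sqrt{r/d}$. However, a volume-preserving linear map does not change the law of a Poisson process. Can the bars of a random sample still be matched, by a matching that is not induced by the projection?

**Near the Whitney dimension.** We do not know whether the term $L/(d-2r)$ in Theorem 1 is sharp throughout its range.

**Boundaries and singularities.** Near a boundary, the $k$-distance depends on the normal direction as well as on the Jacobian. What is the right target dimension for manifolds with corners, or for stratified spaces?

**Other projections.** Lemmas 11 and 12 rely on rotation invariance and Gaussian independence. Do they have analogues for sparse or fast transforms?

## References

1. E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.
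2. S. Arya, J.-D. Boissonnat and K. Dutta. Persistent homology with dimensionality reduction: k-distance vs Gaussian kernels. hal-01950051v1, 2018.
3. S. Arya, J.-D. Boissonnat, K. Dutta and M. Lotz. Dimensionality reduction for k-distance applied to persistent homology. arXiv:2110.05897, 2021.
4. Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21, 1993.
5. R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.* 9, 2009.
6. G. Biau, F. Chazal, D. Cohen-Steiner, L. Devroye and C. Rodríguez. A weighted k-nearest neighbor density estimate for geometric inference. *Electron. J. Stat.* 5, 2011.
7. J.-D. Boissonnat and K. Dutta. Dimensionality reduction for persistent homology with Gaussian kernels. arXiv:2301.03321, 2023.
8. F. Chazal, D. Cohen-Steiner and Q. Mérigot. Geometric inference for probability measures. *Found. Comput. Math.* 11, 2011.
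9. F. Chazal, V. de Silva, M. Glisse and S. Oudot. *The Structure and Stability of Persistence Modules*. Springer, 2016.
10. F. Chazal, L. Guibas, S. Oudot and P. Skraba. Persistence-based clustering in Riemannian manifolds. *J. ACM* 60, 2013.
11. K. L. Clarkson. Tighter bounds for random projections of manifolds. *SoCG*, 2008.
12. S. Dutta and K. Dutta. Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179, 2026.
13. A. Eftekhari and M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. *Appl. Comput. Harmon. Anal.* 39, 2015.
14. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
15. P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
16. D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.
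17. K. G. Larsen and J. Nelson. The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction. *ICALP*, 2016.
18. M. Lotz. Persistent homology for low-complexity models. *Proc. R. Soc. A* 475, 2019.
19. A. Magen and A. Zouzias. Near optimal dimensionality reductions that preserve volumes. *APPROX-RANDOM*, 2008.
20. P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39, 2008.
21. J. M. Phillips, B. Wang and Y. Zheng. Geometric inference on kernel density estimates. *SoCG*, 2015.
22. G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.* 200, 2006.
23. D. R. Sheehy. The persistent homology of distance functions under random projection. *SoCG*, 2014.
24. N. Verma. Distance preserving embeddings for general n-dimensional manifolds. *J. Mach. Learn. Res.* 14, 2013.
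25. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
26. H. Whitney. Differentiable manifolds. *Ann. of Math.* 37, 1936.
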